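# Rotated Stochastic Flow Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stochastic flow maps predict the solution of an additive-noise SDE in $\mathbb R^d$ from $N$ Legendre coefficients of its Brownian path. We study how large $N$ must be. Consider unit noise and a drift that is $L$-Lipschitz in $\ell^1$, with coordinates bounded by $\sqrt L$. Already in the plane, the Itô map can require $N=e^{\Omega(L)}$ to reach an error of order $L^{-1/2}$. We remove this cost by letting each coordinate read its noise through a state-dependent rotation. The rotated flow has exactly the law of the original SDE, and $\tilde O(d^2L^3/\varepsilon^2)$ coefficients determine it up to expected truncated error $\varepsilon$. For diffusion models with arbitrary data in $[-1,1]^d$ and a fixed smooth schedule truncated at both ends, this gives $N=\tilde O(d^5/\varepsilon^2)$. Polynomial growth cannot be avoided. If the schedule runs from low to high signal-to-noise ratio, there is a data distribution for which one-step prediction needs $N=\tilde\Omega(\sqrt d)$ under every Markov realization of the diffusion, with noise of any dimension. This becomes $\tilde\Omega(d)$ when the noise dimension and the predictor's Lipschitz constant are polynomial in $d$.

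## 1 Introduction

Flow maps replace the numerical integration of a generative differential equation by a few network evaluations. McCallum et al. (2026) extend them to additive-noise SDEs. Their *strong stochastic flow maps* take a state and $N$ Legendre coefficients of the Brownian path, and approximate the Itô map. The coefficients on adjacent intervals combine exactly. One noise path can therefore drive samplers with different step counts, and ideally all of them return the same sample.

That paper proves that the polynomial expansion of the noise converges as $N\to\infty$, and uses $N=3$ for images and molecules. It does not bound the $N$ needed for a given accuracy. The standard route to a bound, Grönwall's inequality, costs a factor $e^L$ for an $L$-Lipschitz drift. For a diffusion model with data in a cube, $L$ can be of order $d$.

A sampler needs the correct transition law and consistency across step counts. The Itô map has both properties, but so do many other stochastic flows. We determine, up to the degree of the polynomial, how many coefficients the best flow needs for diffusion models with bounded data. Our contributions are as follows.

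- We construct an explicit *rotated flow* with the law of a given SDE with bounded Lipschitz drift and scalar additive noise. It is nonexpansive on average in a suitable metric (Theorem 3.3).
- We prove that $N$ Legendre coefficients predict every square-integrable Brownian functional as well, up to an absolute constant, as the worse of two staggered grids of mesh $1/N$ (Theorem 3.4).
- We deduce that polynomially many coefficients suffice for the rotated flow (Theorem 3.5). This covers all data distributions in a cube under a truncated schedule (Corollary 3.7). For general bounded Lipschitz drifts, the gain over the Itô map is exponential (Proposition 4.1).
- We prove a polynomial lower bound for one-step maps of diffusion models that holds for every Markov realization and every measurable predictor (Theorem 4.3).

## 2 Background and related work

**Strong stochastic flow maps.** Consider the SDE
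$$dX_t=f(t,X_t)\,dt+g(t)\,dW_t,\qquad t\in[0,1],\quad X_t\in\mathbb R^d,\tag{1}$$
with scalar $g$. For a Brownian motion $B$ and the shifted Legendre polynomials $\tilde P_n$, write
$$I^N_{s,t}=\Big(\int_s^t\tilde P_n\Big(\frac{r-s}{t-s}\Big)\,dB_r\Big)_{0\le n<N}.$$
This expansion is due to Foster et al. (2020) and Habermann (2021). McCallum et al. (2026) take $B=W$ and learn $X_t$ as a function of $(X_s,I^N_{s,t})$. Pan et al. (2026) do the same with Karhunen–Loève coefficients.

**Diffusion models.** Let $Z$ be a data sample and let $p_t$ be the law of $\alpha_tZ+\sigma_tG$, with $G$ an independent standard Gaussian. Put $\tau_t=\alpha_t^2/\sigma_t^2$. We call the schedule *regular* if $\alpha,\sigma$ are positive and $C^2$ on $[0,1]$ and $\dot\tau>0$. The usual variance preserving schedule with early stopping is regular. In the coordinates $Y_t=\alpha_tX_t/\sigma_t^2$, the generative SDE of McCallum et al. becomes
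$$dY_t=\dot\tau_t\,m(\tau_t,Y_t)\,dt+\sqrt{\dot\tau_t}\,dW_t,\qquad m(\tau,y)=\mathbb E[Z\mid \tau Z+\sqrt\tau\,G=y].\tag{2}$$
If $X_0\sim p_0$, then $Y$ has the law of $\tau_tZ+\tilde B_{\tau_t}$ for a Brownian motion $\tilde B$ independent of $Z$ (El Alaoui and Montanari, 2022).

**Flows with the same law.** It is classical that a generator does not determine the stability of its flows. The trigonometric noise fields used below appear in Baxendale's (1986) examples on the torus. Gess et al. (2026) compare realizations of one diffusion with respect to synchronization. Stabilization by multiplicative noise and its analysis by fractional moments are also classical (Khasminskii, 2012). Cruzeiro et al. (2004) rotate the noise to remove Lévy areas from a numerical scheme. Here we need stability for arbitrary Lipschitz drift, with constants polynomial in the dimension, and it must survive truncation of the noise.

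Eberle (2016) obtains contraction from concave distances, and Fang and Giles (2019) avoid exponential error growth by a change of measure. Those constructions couple two trajectories that observe each other, so they do not define a map of one state and one noise path.

**Lower bounds.** Lower bounds for strong approximation usually fix the driving noise (Jentzen et al., 2016; Ellinger et al., 2025). Lower bounds for diffusion sampling restrict access to the score (Xun and Price, 2026; Kou and Wang, 2026). Theorem 4.3 does neither. Its hard instance is a codebook, as in Kou and Wang, and it uses the sharp transitions studied by Biroli et al. (2024) and Li and Chen (2024).

## 3 Rotated Stochastic Flow Maps

We first construct the flow, then approximate it from finitely many coefficients. We write $|\cdot|$ for the Euclidean norm. The constants $c,C>0$ are absolute unless stated otherwise, and $\tilde O,\tilde\Omega$ hide logarithmic factors. All proofs are in Appendix A.

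### 3.1 The rotated flow

**Assumption 3.1.** The function $g:[0,1]\to[0,1]$ is 1-Lipschitz and $f$ is measurable. For some $L\ge1$,
$$|f(t,x)|_\infty\le\sqrt L,\qquad |f(t,x)-f(t,y)|_1\le L\,g(t)^2\,|x-y|_1 .$$

After rescaling space, this covers every bounded Lipschitz drift with a positive Lipschitz $g$.

**Definition 3.2 (Rotated flow).** Fix $p\in[\frac12,1)$ and put $k^2=40\,d^{1-p}L/(1-p)$. Let $B^1,\dots,B^d$ be independent planar Brownian motions. The rotated flow $\Phi_{s,t}(x)$ is the solution at time $t$, started from $x$ at time $s$, of
$$dX^i_t=f^i(t,X_t)\,dt+g(t)\big[\cos(kX^i_t)\,dB^{i,1}_t+\sin(kX^i_t)\,dB^{i,2}_t\big].\tag{3}$$

The rotation does not affect the law of one trajectory, because $\cos^2+\sin^2=1$. For two nearby trajectories, however, the difference $\delta^i$ receives noise of size about $gk|\delta^i|$. Such multiplicative noise shrinks moments of order $p<1$ at a rate proportional to $k^2$. We choose $k$ so that this outweighs the drift.

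The natural quantity $\sum_i|\delta^i|^p$ has infinite slope when a coordinate vanishes. We therefore add the average to each coordinate. For $a\in[0,\infty)^d$ with $S=\sum_ia_i$, define
$$V(a)=\sum_{i=1}^d\Big(a_i+\frac Sd\Big)^p,\qquad \rho(x,y)=\min\Big\{1,\;V\big((k|x^i-y^i|)_{i\le d}\big)\Big\}.$$
The function $V$ is increasing and subadditive, and $V(a)\ge(2S)^p$. Hence $\rho$ is a metric, and
$$\rho(x,y)\ge\min\{1,k|x-y|_1\}\ge\min\{1,\sqrt L\,|x-y|\}.\tag{4}$$

**Theorem 3.3 (Properties of the rotated flow).** *Under Assumption 3.1, the following hold.*

1. *The process $t\mapsto\Phi_{s,t}(x)$ has the law of the solution of (1) started from $x$ at time $s$. Also $\Phi_{s,t}=\Phi_{u,t}\circ\Phi_{s,u}$ almost surely for $s\le u\le t$.*
2. *For all $x,y$, we have $\mathbb E\,\rho(\Phi_{s,t}(x),\Phi_{s,t}(y))\le\rho(x,y)$.*
3. *Let $\hat f$ also satisfy Assumption 3.1. Let $X,\hat X$ solve (3) with drifts $f,\hat f$, the same initial state and the same $B$. Then*
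$$\mathbb E\,\rho(X_1,\hat X_1)\le7k^2d\Big(\frac{\mathcal E}{kd}\Big)^p,\qquad \mathcal E=\mathbb E\int_0^1|f(t,X_t)-\hat f(t,X_t)|_1\,dt.$$

Part 3 turns a drift error measured under the true marginals into a pathwise error bound, with no exponential factor.

### 3.2 From increments to Legendre coefficients

The proof of Theorem 3.3 handles adapted perturbations, such as the error of an Euler scheme. The error of a Legendre truncation depends on the whole path and is not adapted. The next theorem reduces the second kind of error to the first. Write $\operatorname{mmse}(F\mid\mathcal G)=\mathbb E\|F-\mathbb E[F\mid\mathcal G]\|^2$.

**Theorem 3.4 (Transfer inequality).** *Let $F$ be a square-integrable function of the increments of a Brownian motion of any dimension on $[s,t]$, with values in a separable Hilbert space. Let $\mathcal G$ be generated by the increments over the uniform partition into $N$ cells. Let $\mathcal G'$ be generated by the increments over the partition whose interior nodes are the midpoints of those cells. Then*
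$$\operatorname{mmse}(F\mid I^N_{s,t})\le24\big(\operatorname{mmse}(F\mid\mathcal G)+\operatorname{mmse}(F\mid\mathcal G')\big).$$

No smoothness of $F$ is required.

### 3.3 The number of coefficients

Given maps $\Psi_{s,t}(x,I^N_{s,t})$, let $\hat X^M(x)$ be their composition over $M$ equal steps of $[0,1]$, started from $x$. All step counts use the same path $B$.

**Theorem 3.5 (Rotated Stochastic Flow Maps).** *Under Assumption 3.1, for every $N\ge1$ there are measurable maps $\Psi_{s,t}$ such that, for all $x$ and $\ell=t-s>0$,*
$$\mathbb E\,\rho\big(\Psi_{s,t}(x,I^N_{s,t}),\Phi_{s,t}(x)\big)\le Cd\,(1+k^2\ell)\Big(\frac{k^2\ell}N\Big)^{p/2}.\tag{5}$$
*For every $M\ge1$, they satisfy*
$$\mathbb E\,\rho\big(\hat X^M(x),\Phi_{0,1}(x)\big)\le Cd\,(M+k^2)\Big(\frac{k^2}{MN}\Big)^{p/2}.\tag{6}$$

**Corollary 3.6 (Polynomially many coefficients).** *Under Assumption 3.1, let $\varepsilon\in(0,1)$, $\lambda=2+\log(dL/\varepsilon)$ and $p=1-1/\lambda$. If $N\ge Cd^2L^3\lambda^3/\varepsilon^2$, there are maps with*
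$$\mathbb E\,\rho\big(\hat X^M(x),\Phi_{0,1}(x)\big)\le\varepsilon$$
*for all $x$ and all $M\le L$. If $N\ge Cd^4L^4\lambda^4/\varepsilon^4$, one family of maps achieves this for every $M\ge1$.*

**Corollary 3.7 (Diffusion models).** *Fix a regular schedule and $\varepsilon\in(0,1)$. For every data distribution on $[-1,1]^d$ there is a flow $\Phi$, driven by $2d$ Brownian motions, with exactly the transition kernels of the diffusion model. There are maps with $N=\tilde O(d^5/\varepsilon^2)$ such that*
$$\mathbb E\min\{1,|\hat X^M(x)-\Phi_{0,1}(x)|\}\le\varepsilon$$
*for all $x$ and all $M\le d$. With $N=\tilde O(d^8/\varepsilon^4)$, this holds for every $M$. The constants depend only on the schedule.*

The rotation depends on the schedule, $d$ and $\varepsilon$, but not on the data.

## 4 Lower bounds

### 4.1 The Itô map

Corollary 3.6 fails if the noise is not rotated. The example adapts the alternating shears of Pierrehumbert (1994).

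**Proposition 4.1 (Exponential cost of the Itô map).** *For every sufficiently large $L$ there is a drift on $\mathbb R^2$ satisfying Assumption 3.1 with $g=1$, for which the following holds. Let $X$ solve (1) from $0$, and let $I^N_{0,1}$ be the coefficients of $W$. For every $N\le e^{cL}$ and every measurable $\Psi$,*
$$\mathbb P\big(|X_1-\Psi(I^N_{0,1})|\le c/\sqrt L\big)\le\tfrac1{10}.$$

For the rotated flow of the same SDE, Corollary 3.6 and (4) give this accuracy with probability $0.99$ from $O(L^3\log^3L)$ coefficients.

### 4.2 Arbitrary realizations

We now show that no other choice of flow makes $N$ independent of the dimension.

**Definition 4.2 (Realization).** A realization of a diffusion model consists of a filtration $(\mathcal F_t)$, an $(\mathcal F_t)$-Brownian motion $B$ of any finite dimension $w$, and a continuous adapted process $X$. We require that $X_0\sim p_0$ and that $X$ is Markov with respect to $(\mathcal F_t)$, with the transition kernels of the model.

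This includes the Itô solution, the rotated flow, and solutions driven through any other adapted rotation of the noise.

**Theorem 4.3 (Lower bound for every realization).** *Fix a regular schedule with $\tau_0<1/32$ and $\tau_1>1$. For every $d\ge2$ there is a data distribution on $\{-1,1\}^d$ such that, for every realization, every $N\ge1$ and every measurable $\Psi$,*
$$\mathbb P\Big(|X_1-\Psi(X_0,I^N_{0,1})|\le\frac{\alpha_1\sqrt d}{10}\Big)\le C\sqrt{\frac{N^2\log d}{d}}.\tag{7}$$
*If $\Psi$ is $\Lambda$-Lipschitz in the coefficients, then $N^2$ may be replaced by $N\log(2+\Lambda^2wN)$. The constant $C$ depends only on the schedule.*

Success with constant probability thus requires $N\gtrsim\sqrt{d/\log d}$. It requires $N\gtrsim d/\log^2d$ when $\Lambda$ and $w$ are polynomial in $d$. By contrast, a single Gaussian vector suffices to sample $X_1$ given $X_0$ in distribution.

The proof compares two speeds. The diffusion selects its codeword during a window of length $O(\log d/d)$ that begins at a stopping time. A function of $N$ Legendre coefficients can resolve only an $O(N^2\Delta)$ fraction of its remaining variance during a window of length $\Delta$.

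## 5 Conclusion

The number of Brownian coefficients that a consistent stochastic flow map needs depends on the flow, and not only on the law of the SDE. For bounded Lipschitz drifts, a state-dependent rotation reduces the worst case from exponential to polynomial. For diffusion models with data in a cube and a schedule as in Theorem 4.3, the best flow needs $d^{\Theta(1)}$ coefficients in the worst case at fixed accuracy. The exponent lies between $1/2$ and $5$.

## A Proofs

### A.1 The rotated flow

All our stability estimates follow from one lemma. Its proof smooths the absolute value in the manner of Yamada and Watanabe (1971).

**Lemma A.1 (Perturbation bound).** *Let $d\delta^i=b^i\,dr+v^i\cdot dB^i$ on $[s,t]$, with bounded progressively measurable coefficients. Suppose that nonnegative processes $\epsilon$ and $e=(e_i)_{i\le d}$ satisfy*
$$|b|_1\le Lg^2|\delta|_1+\epsilon,\qquad \Big||v^i|-2g|\sin(k\delta^i/2)|\Big|\le e_i .$$
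*Then, for every $\eta>0$,*
$$\mathbb E\rho(\delta_t,0)\le\mathbb E\rho(\delta_s,0)+2d\eta^p+\eta^{p-1}\,\mathbb E\int_s^t\Big[2k\epsilon+3k^2\Big(d\eta+\frac{|e|^2}\eta\Big)\Big]dr.$$

*Proof.* Put
$$z=k\delta,\quad a_i=\sqrt{z_i^2+\eta^2},\quad S=\sum_ia_i,\quad c_i=a_i+\frac Sd,\quad R=k^2\eta^{p-1}\Big(d\eta+\frac{|e|^2}{\eta}\Big).$$
Since $c_i\ge S/d\ge\eta$,
$$0\le\partial_iV(a)\le2p(S/d)^{p-1}\le2\eta^{p-1},\qquad \partial_{ii}V(a)\le-p(1-p)c_i^{p-2}.$$
Let $T$ be the first time that $V(a)\ge1$, capped at $t$. Before $T$ we have $S<1/2$, so
$$0.9\,g|z_i|\le2g|\sin(z_i/2)|\le a_i.$$
The $B^i$ are independent, so Itô's formula has no cross terms. The drift of $V(a)$ is $D_1+D_2+D_3$, where
$$D_1=k\sum_i\partial_iV\,\frac{z_i}{a_i}b^i,\qquad D_2=k^2\sum_i\partial_iV\,\frac{\eta^2|v^i|^2}{2a_i^3},\qquad D_3=\frac{k^2}2\sum_i\partial_{ii}V\,w_i^2,$$
and $w_i=|z_i||v^i|/a_i$. We bound these terms before $T$.

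The hypothesis on $b$ gives
$$D_1\le2p\,d^{1-p}Lg^2S^p+2k\eta^{p-1}\epsilon.$$
From $|v^i|^2\le2a_i^2+2e_i^2$ and $a_i\ge\eta$ we get $D_2\le2R$.

Next, $z_i^2/a_i\ge a_i-\eta$ gives $0.9\,ga_i\le w_i+\eta+e_i$. Hence
$$w_i^2\ge0.4\,g^2a_i^2-2(\eta^2+e_i^2).$$
By Cauchy–Schwarz and $\sum_ic_i=2S$,
$$\sum_ic_i^{p-2}a_i^2\ge\frac{S^2}{\sum_ic_i^{2-p}}\ge\frac{S^2}{(2S)^{2-p}}\ge\frac{S^p}4.$$
Therefore
$$D_3\le-\frac{p(1-p)k^2}{20}g^2S^p+R=-2p\,d^{1-p}Lg^2S^p+R.$$
The terms in $S^p$ cancel, so the drift is at most $2k\eta^{p-1}\epsilon+3R$.

If $V(a_s)<1$, then $\rho(\delta_t,0)\le V(a_T)$, and the stopped stochastic integral has bounded integrand. If $V(a_s)\ge1$, we use $\rho\le1$. Together these give
$$\mathbb E\rho(\delta_t,0)\le\mathbb E\min\{1,V(a_s)\}+\mathbb E\int_s^t(2k\eta^{p-1}\epsilon+3R)\,dr.$$
Finally, subadditivity gives $\min\{1,V(a_s)\}\le\rho(\delta_s,0)+d(2\eta)^p$. ∎

#### A.1.1 Proof of Theorem 3.3

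Write $u(\theta)=(\cos\theta,\sin\theta)$. The coefficients of (3) are Lipschitz in space, so (3) has a jointly measurable solution flow (Kunita, 1990). By Lévy's characterization, the processes $\int u(kX^i)\cdot dB^i$ form a standard Brownian motion. Thus $X$ solves (1) for this Brownian motion, and uniqueness in law gives part 1.

Note that $|u(\theta)-u(\theta')|=2|\sin((\theta-\theta')/2)|$. The difference of two solutions therefore satisfies Lemma A.1 with $\epsilon=0$ and $e=0$. Letting $\eta\to0$ gives part 2.

For part 3, take $e=0$ and $\epsilon=|f(r,X_r)-\hat f(r,X_r)|_1$. The lemma gives the bound $5k^2d\eta^p+2k\mathcal E\eta^{p-1}$. Choose $\eta=\mathcal E/(kd)$, or let $\eta\to0$ if $\mathcal E=0$. ∎

#### A.1.2 The Euler scheme

Given a partition of $[s,t]$, let $\underline r$ be the last node at or before $r$. Define a continuous process $\bar X$ by $\bar X_s=x$ and, on each cell,
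$$\bar X^i_r=\bar X^i_{\underline r}+\int_{\underline r}^rf^i(q,\bar X_{\underline r})\,dq+g(\underline r)\,u(k\bar X^i_{\underline r})\cdot(B^i_r-B^i_{\underline r}).$$
Then $\bar X_t$ is a function of $x$ and the increments of $B$ over the partition.

**Lemma A.2 (Euler error).** *If the mesh is at most $h$ and $\ell=t-s$, then*
$$\mathbb E\rho(\bar X_t,\Phi_{s,t}(x))\le22\,d\,(1+k^2\ell)(k^2h)^{p/2}.$$

*Proof.* We may assume $k^2h\le1$, so that $Lh\le1$. Then $\mathbb E|\bar X^i_r-\bar X^i_{\underline r}|^2\le Lh^2+h\le2h$. The difference $\Phi_{s,r}(x)-\bar X_r$ satisfies Lemma A.1 with
$$\epsilon=L|\bar X_r-\bar X_{\underline r}|_1,\qquad e_i=h+k|\bar X^i_r-\bar X^i_{\underline r}|.$$
Take $\eta=k\sqrt h$. Then $2k\,\mathbb E\epsilon\le2\sqrt2\,Ld\eta\le k^2d\eta$ and $\mathbb E|e|^2\le6d\eta^2$. Substitution proves the claim. ∎

### A.2 From increments to Legendre coefficients

#### A.2.1 Proof of Theorem 3.4

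By scaling, take $[s,t]=[0,1]$. On $L^2[0,1]$, let $P$ be the projection onto polynomials of degree less than $N$. Let $\Pi,\Pi'$ be the projections onto step functions for the two partitions, and put $A=\Pi\Pi'\Pi$.

**Step 1: $1-P\preceq4(1-A)$.** Fix $\phi\in L^2[0,1]$ with cell averages $m_1,\dots,m_N$. Put
$$D^2=\|\Pi\phi-\Pi'\Pi\phi\|^2=\frac1{4N}\sum_{j<N}(m_{j+1}-m_j)^2.$$
Let $v$ interpolate the $m_j$ linearly between cell midpoints, and be constant on the two end half-cells. Direct integration gives
$$\|v-\Pi\phi\|^2=D^2/3,\qquad \|v'\|^2=4N^2D^2.$$
The Legendre equation $-(x(1-x)\tilde P_n')'=n(n+1)\tilde P_n$ and Bessel's inequality give
$$\|v-Pv\|^2\le\frac1{N(N+1)}\int_0^1x(1-x)\,v'(x)^2\,dx\le D^2.$$
Thus $\|(1-P)\phi\|\le\|\phi-\Pi\phi\|+(1+3^{-1/2})D$. By Cauchy–Schwarz,
$$\|(1-P)\phi\|^2\le4\big(\|\phi-\Pi\phi\|^2+D^2\big)=4\langle\phi,(1-A)\phi\rangle.$$
The inequality extends coordinatewise to vector-valued $\phi$.

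**Step 2: tensor powers.** For an operator $Q$, let $\mathcal N(Q)$ be the sum of its actions on the $n$ factors of the $n$th tensor power. The function $\chi(x)=x/(1+x)$ is operator monotone on $[0,\infty)$ (Bhatia, 1997, Chapter V). Hence
$$1-P^{\otimes n}\preceq2\chi(\mathcal N(1-P))\preceq2\chi(4\mathcal N(1-A))\preceq8\chi(\mathcal N(1-A))\preceq8(1-A^{\otimes n}).$$
The first inequality holds because $\mathcal N(1-P)$ has integer spectrum and its kernel is the range of $P^{\otimes n}$. The second uses Step 1, and the third uses $\chi(4x)\le4\chi(x)$. The fourth follows from the spectral theorem and the bound $\prod_ia_i\le(1+\sum_i(1-a_i))^{-1}$ for $a_i\in[0,1]$.

**Step 3: chaos expansion.** Conditioning on the Wiener integrals of the range of a projection $Q$ acts on the $n$th chaos as $Q^{\otimes n}$ (Janson, 1997, Chapter 4). Let $E,E'$ be the conditional expectations given $\mathcal G,\mathcal G'$. Put $x=\|F-EF\|_{L^2}$ and $y=\|F-E'F\|_{L^2}$. Summing Step 2 over the chaoses and over the coordinates of $F$,
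$$\operatorname{mmse}(F\mid I^N_{0,1})\le8\big(\|F\|_{L^2}^2-\|E'EF\|_{L^2}^2\big)=8\big(x^2+\|(1-E')EF\|_{L^2}^2\big).$$
Since $\|(1-E')EF\|_{L^2}\le x+y$, this is at most $24(x^2+y^2)$. ∎

#### A.2.2 Proof of Theorem 3.5

We use two facts of Schoenberg (1938). If $\psi$ is a conditionally negative definite kernel vanishing on the diagonal, then so is $\psi^p$ for $0<p\le1$. Moreover, $e^{-\psi}$ is positive definite.

Each kernel $|x^i-y^i|$ is conditionally negative definite, and hence so is $\psi(x,y)=V((k|x^i-y^i|)_i)$. There is therefore a bounded continuous map $\iota$ from $\mathbb R^d$ into a separable Hilbert space with
$$\|\iota(x)-\iota(y)\|^2=1-e^{-\psi(x,y)}\in\big[\tfrac12\rho(x,y),\,\rho(x,y)\big].$$

Let $F=\iota(\Phi_{s,t}(x))$ and $\beta=22d(1+k^2\ell)(k^2\ell/N)^{p/2}$. For either partition in Theorem 3.4, Lemma A.2 shows that $\iota(\bar X_t)$ predicts $F$ with mean squared error at most $\beta$. Hence $\operatorname{mmse}(F\mid I^N_{s,t})\le48\beta$.

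Let $\mu=\mathbb E[F\mid I^N_{s,t}]$. Integrating out the independent remainder of the Brownian path gives a version that is jointly measurable in $(x,I^N_{s,t})$. Let $\Psi_{s,t}$ be the first point $q$, in a fixed enumeration of $\mathbb Q^d$, with
$$\|\iota(q)-\mu\|^2<\inf_y\|\iota(y)-\mu\|^2+\beta.$$
The infimum is at most $\|F-\mu\|^2$. Therefore $\|\iota(\Psi_{s,t})-F\|^2\le4\|F-\mu\|^2+2\beta$, and taking expectations proves (5).

For (6), let $\hat X_j$ be the sampler's state at time $t_j=j/M$, and let $X_j=\Phi_{0,t_j}(x)$. Both are independent of the increments after $t_j$. Insert $\Phi_{t_j,t_{j+1}}(\hat X_j)$ in the triangle inequality. Then (5) and Theorem 3.3(2) give
$$\mathbb E\rho(\hat X_{j+1},X_{j+1})\le\mathbb E\rho(\hat X_j,X_j)+Cd\Big(1+\frac{k^2}M\Big)\Big(\frac{k^2}{MN}\Big)^{p/2}.$$
Sum over $j$. ∎

#### A.2.3 Proof of Corollary 3.6

We have $L\le k^2\le40e\lambda L$ and $2/p\le2+4/\lambda$. Any fixed polynomial in $d,L,\lambda,1/\varepsilon$, raised to the power $4/\lambda$, is bounded.

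For $M\le k^2$, the bound (6) is at most $Cdk^2(k^2/N)^{p/2}$. This is at most $\varepsilon$ once
$$N\ge N_0:=k^2(Cdk^2/\varepsilon)^{2/p}=O(d^2L^3\lambda^3/\varepsilon^2).$$

For the second claim, replace $\Psi_{s,t}$ by one Euler step whenever $t-s\le1/N_0$. That step uses only the zeroth coefficient. Lemma A.2 then handles all $M\ge N_0$. For $k^2<M<N_0$, the bound (6) is at most $CdN_0^{1-p/2}(k^2/N)^{p/2}$. This is at most $\varepsilon$ once $N\ge k^2(Cd/\varepsilon)^{2/p}N_0^{2/p-1}$, which is $O(d^4L^4\lambda^4/\varepsilon^4)$. ∎

#### A.2.4 Proof of Corollary 3.7

In (2), $|m|_\infty\le1$. The Jacobian $\nabla_ym$ is the posterior covariance of $Z$, whose entries lie in $[-1,1]$. Thus $m$ is $d$-Lipschitz in $\ell^1$.

Let $\Gamma\ge1$ bound both $\sqrt{\dot\tau}$ and its Lipschitz constant. The SDE for $Y/\Gamma$ satisfies Assumption 3.1 with $g=\sqrt{\dot\tau}/\Gamma$ and $L=\Gamma^2d$. Apply Corollary 3.6 and (4), and undo the deterministic rescaling. This preserves the flow property and multiplies the final error by a constant depending only on the schedule. ∎

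### A.3 Lower bounds

#### A.3.1 Proof of Proposition 4.1

**The drift.** Let $A\ge20$ be an absolute constant, fixed below. We first work on $[0,n]$, where $n=2J+2$, with unit noise. The drift is zero except on the following intervals:

- On $[0,1]$ it is $(0,\max\{-A,\min\{A,x^1\}\})$.
- On $[2j+1,2j+2]$, for $1\le j\le J$, it is $(A\sin x^2,0)$ if $j$ is odd and $(0,A\sin x^1)$ if $j$ is even.

Brownian rescaling to $[0,1]$ gives a drift bounded by $A\sqrt n$ with Lipschitz constant $An$. Take the largest even $n$ with $A^2n\le L$. It suffices to prove the claim on $[0,n]$ for $N\le2^J$, with a constant error threshold.

**A perturbation that the coefficients miss.** Choose an even $m\in\{N+1,N+2\}$, and let $P_m$ be the Legendre polynomial on $[-1,1]$. Put
$$\phi(r)=\sqrt{m+\tfrac12}\;P_m(r-1)\,\mathbf 1_{[0,2]}(r),\qquad \psi(t)=\int_0^t\phi,\qquad \xi=\int\phi\,dW^1 .$$
Let $\xi'$ be an independent standard Gaussian, and let $W'=W+(\xi'-\xi)\psi\,(1,0)$. The paths $W,W'$ are conditionally i.i.d. given $\mathcal H=\sigma(W-\xi\psi\,(1,0))$. Their first $N$ Legendre coefficients agree and are $\mathcal H$-measurable.

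Let $\Omega_0$ be the event that both first coordinates stay in $[-A,A]$ until time 1. Then $\mathbb P(\Omega_0^c)\le2/A^2\le1/200$. At time 2 the two solutions have equal first coordinates. On $\Omega_0$, their second coordinates differ by $\delta_0=(\xi'-\xi)\gamma$, where
$$\gamma=\int_0^1\psi=\sqrt{m+\tfrac12}\int_0^1xP_m(x)\,dx=-\frac{\sqrt{m+1/2}\;P_m(0)}{(m-1)(m+2)}.$$
The last identity follows by integrating the Legendre equation against $x$. Since $|P_m(0)|=2^{-m}\binom m{m/2}\ge1/(m+1)$, we have $cN^{-3}\le|\gamma|\le1$. Hence
$$v_0:=\mathbb E\big[|\sin(\delta_0/2)|^{-1/4};\Omega_0\big]\le CN^{3/4}.$$

**Amplification.** In stage $j$, let $U$ be the coordinate inside the sine. Let $\delta_j$ be the difference of the two solutions in the other coordinate at time $2j+2$, and put $\delta_{-1}=0$. The difference in $U$ equals $\delta_{j-1}$ throughout $[2j,2j+2]$. Therefore
$$\delta_j=\delta_{j-2}+2A\sin(\delta_{j-1}/2)\,|\zeta|\cos\vartheta,\qquad \zeta=\int_{2j+1}^{2j+2}e^{\mathrm i(U_r-U_{2j+1})}\,dr,$$
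where $\vartheta=U_{2j+1}+\delta_{j-1}/2+\arg\zeta$.

Given $\zeta$ and the past up to time $2j$, the angle $\vartheta$ is Gaussian with variance 1. So $\cos\vartheta$ has density at most $2(1-y^2)^{-1/2}$, which lies in $L^{3/2}$. For all $a$ and $b\ne0$, Hölder's inequality gives
$$\mathbb E\Big|\sin\frac{a+b\cos\vartheta}2\Big|^{-1/4}\le C\Big(\int_{-1}^1\Big|\sin\frac{a+by}2\Big|^{-3/4}dy\Big)^{1/3}\le C(1+|b|^{-1/4}).$$

We also need $\mathbb E|\zeta|^{-1/4}<\infty$. Condition on the path up to time $2j+2-h$. The event $|\zeta|\le\epsilon$ then confines $\int_0^h\sin\beta_r\,dr$ to an interval of length $2\epsilon$, where $\beta$ is a fresh Brownian motion. Write $\beta_r$ as $rG/\sqrt h$ plus an independent bridge, with $G$ standard Gaussian. For a fixed bridge, the values of $G$ with $\sup|\beta|\le1$ form an interval. On it, the integral has derivative at least $\cos(1)h^{3/2}/2$ in $G$. Thus
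$$\mathbb P(|\zeta|\le\epsilon)\le h+C\epsilon h^{-3/2}.$$
Taking $h=\epsilon^{2/5}$ gives the bound $C\epsilon^{2/5}$, so the moment is finite.

It follows that $v_j=\mathbb E[|\sin(\delta_j/2)|^{-1/4};\Omega_0]$ satisfies
$$v_j\le C_1+C_1A^{-1/4}v_{j-1},$$
with $C_1$ independent of $A$. Fix $A\ge(2C_1)^4$. Then $v_J\le2C_1+2^{-J}v_0\le C$ for $N\le2^J$. By Markov's inequality, $\mathbb P(|\delta_J|\le2c)\le1/100$ for a small absolute constant $c$.

The predictor $\Psi$ takes the same value on both paths. Jensen's inequality and conditional independence now give
$$\mathbb P(|X_n-\Psi|\le c)^2\le\mathbb E\big[\mathbb P(|X_n-\Psi|\le c\mid\mathcal H)^2\big]\le\mathbb P(|\delta_J|\le2c)\le\tfrac1{100}.\qquad∎$$

#### A.3.2 The time resolution of Legendre coefficients

Let $\mathbf e(r)\in\mathbb R^N$ list the orthonormal Legendre polynomials on $[0,1]$. For $\eta\ge0$, put
$$\xi_\eta=\int_0^1\mathbf e(r)\otimes dB_r+\eta\,\xi',$$
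where $\xi'$ is a standard Gaussian vector independent of everything else. Thus $\xi_0$ is $I^N_{0,1}$ with its $n$th entry multiplied by $\sqrt{2n+1}$.

**Lemma A.3 (Time resolution).** *Let $a,\Delta>0$, and let $T$ be a stopping time with $a\le T$ and $T+\Delta\le1-a$. Let $H$ be a bounded measurable function of $(X_0,\xi_\eta)$. Then*
$$\operatorname{Var}\big(\mathbb E[H\mid\mathcal F_{T+\Delta}]\mid\mathcal F_T\big)\le\omega^2\operatorname{Var}(H\mid\mathcal F_T),\qquad \omega^2=\frac\Delta a\min\big\{N^2,\;N\log(1+\eta^{-2})\big\}.$$

*Proof.* With $q$ ranging over nonzero polynomials of degree less than $N$, define
$$\kappa(t)=\sup_q\frac{q(t)^2}{\int_t^1q^2+\eta^2\int_0^1q^2}.$$
Expanding $q$ in Legendre polynomials on $[t,1]$ gives $\kappa(t)\le\sum_{n<N}(2n+1)/(1-t)=N^2/(1-t)$.

For $\eta>0$, put $\Sigma_t=\eta^2\mathrm{Id}+\int_t^1\mathbf e\mathbf e^\top$. Then
$$\kappa(t)=\mathbf e(t)^\top\Sigma_t^{-1}\mathbf e(t)=-\frac d{dt}\log\det\Sigma_t,\qquad\text{so}\qquad\int_0^1\kappa=N\log(1+\eta^{-2}).$$
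Fix $t\in[a,1-a]$ and $t'\in(0,1)$. The map $r\mapsto t+a(r-t')$ sends $t'$ to $t$, the interval $[0,1]$ into itself, and $[t',1]$ into $[t,1]$. Composing $q$ with this map shows that $\kappa(t')\ge a\kappa(t)$. Integrating over $t'$ gives $\kappa(t)\le N\log(1+\eta^{-2})/a$. Thus $\Delta\kappa\le\omega^2$ on $[a,1-a]$, and
$$\int_T^{T+\Delta}q^2\le\omega^2\Big(\int_T^1q^2+\eta^2\int_0^1q^2\Big).\tag{8}$$

Given $\mathcal F_T$, the vector $\xi_\eta$ is a known vector plus $U+U'$, where $U=\int_T^{T+\Delta}\mathbf e\otimes dB$ and $U'$ collects the remaining terms. Conditionally, $U$ and $U'$ are centred Gaussians, and $U'$ is independent of $\mathcal F_{T+\Delta}$. Inequality (8) says that $\operatorname{Cov}U\preceq\omega^2\operatorname{Cov}(U+U')$.

Gebelein's inequality states that the maximal correlation of two jointly Gaussian vectors equals their largest linear correlation (Janson, 1997, Chapter 10). Here it gives $\operatorname{Var}\mathbb E[h(U+U')\mid U]\le\omega^2\operatorname{Var}h(U+U')$ for every bounded $h$, which is the claim. ∎

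#### A.3.3 Proof of Theorem 4.3

Constants may now depend on the schedule. By enlarging $C$, we may assume that $d$ is large.

**The data.** A Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ points. A greedy choice therefore gives $K=\lceil e^{d/16}\rceil$ words $x_1,\dots,x_K\in\{-1,1\}^d$ with
$$|x_i-x_j|^2\ge d,\qquad \langle x_i,x_j\rangle\le d/2\qquad(i\ne j).$$
The data distribution is uniform on these words. Let $\pi_i(t)$ be the posterior weight of $x_i$ given $Y_t$. It is a continuous $(\mathcal F_t)$-martingale.

Enlarge the probability space by drawing an index $J$ from $\pi(1)$, conditionally on $\mathcal F_1$. The transition kernels are Feller, so the strong Markov property holds. By the representation following (2), for every stopping time $T$ and conditionally on $\mathcal F_T$:

- the index $J$ has law $\pi(T)$;
- given also $J$, the increment $Y_t-Y_T$ is Gaussian with mean $(\tau_t-\tau_T)x_J$ and covariance $(\tau_t-\tau_T)\mathrm{Id}$.

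Define $0<t_-<t_+<1$ by $\tau_{t_-}=1/32$ and $\tau_{t_+}=1$. Put
$$T_i=\inf\{t:\pi_i(t)\ge1/d\},\qquad E_i=\{t_-<T_i\le t_+\},\qquad \Delta=\frac{64\log d}{d\,\min\dot\tau}.$$
Let $a=\min\{t_-,(1-t_+)/2\}$. For large $d$ we have $t_++\Delta\le1-a$. On $E_i$, continuity gives $\pi_i(T_i)=1/d$. Hence
$$\sum_i\mathbb P(E_i)=d\sum_i\mathbb P(J=i,\,E_i)\le d.\tag{9}$$

**Step 1: the true word crosses the threshold between $t_-$ and $t_+$.** At a fixed time with $\tau_t=\tau$, let $Q=\mathcal N(0,\tau\mathrm{Id})$. Let $\ell_i$ be the density of $\mathcal N(\tau x_i,\tau\mathrm{Id})$ with respect to $Q$. Then
$$\mathbb E_Q\ell_i^2=e^{\tau d},\qquad \mathbb E_Q\sqrt{\ell_i\ell_j}\le e^{-\tau d/8}\quad(i\ne j).$$
Optional sampling for the submartingales $\pi_i^2$ gives
$$\mathbb P(T_J\le t_-)\le d\sum_i\mathbb E\,\pi_i(t_-)^2\le d\,\mathbb E\max_i\pi_i(t_-)=\frac dK\,\mathbb E_Q\max_i\ell_i\le d\sqrt{\frac{e^{d/32}}K}\le de^{-d/64}.$$
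At time $t_+$, using $\pi_i\pi_j\le\sqrt{\pi_i\pi_j}$,
$$\mathbb P(T_J>t_+)\le2\,\mathbb E[1-\pi_J(t_+)]=2\sum_{i\ne j}\mathbb E\,\pi_i\pi_j\le\frac2K\sum_{i\ne j}\mathbb E_Q\sqrt{\ell_i\ell_j}\le4e^{-d/16}.$$

**Step 2: each crossing is settled within time $\Delta$.** On $E_i$, put $\pi_i^+=\pi_i(T_i+\Delta)$ and $\nu=\tau_{T_i+\Delta}-\tau_{T_i}$. Test whether $J=i$ by comparing $\langle x_i,Y_{T_i+\Delta}-Y_{T_i}\rangle$ with $3\nu d/4$. This statistic has variance $\nu d$ given $J$. Its mean is $\nu d$ if $J=i$ and at most $\nu d/2$ otherwise. The conditional error probability is therefore at most $e^{-\nu d/32}\le d^{-2}$.

The posterior $\pi_i^+$ has no larger mean squared error than this test. Thus $\mathbb E[\pi_i^+(1-\pi_i^+)\mid\mathcal F_{T_i}]\le d^{-2}$ on $E_i$. By (9),
$$\sum_i\mathbb E\big[|\mathbf 1_{J=i}-\pi_i^+|;E_i\big]=2\sum_i\mathbb E\big[\pi_i^+(1-\pi_i^+);E_i\big]\le\frac2d.\tag{10}$$

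**Step 3: the coefficients cannot follow the decision.** Let $\hat J$ be any index computed from $(X_0,\xi_\eta)$, and put $H_i=\mathbf 1_{\hat J=i}$. On $E_i$, the variable $\pi_i^+$ has conditional mean $1/d$ and conditional variance at most $1/d$. Apply Lemma A.3 to $T_i$ clipped to $[t_-,t_+]$. With $h_i=\mathbb E[H_i\mid\mathcal F_{T_i}]$, it gives
$$\mathbb E[H_i\pi_i^+\mid\mathcal F_{T_i}]\le\frac{h_i}d+\omega\sqrt{\frac{h_i}d}\qquad\text{on }E_i.$$
Since $\sum_iH_i=1$, Cauchy–Schwarz and (9) yield $\sum_i\mathbb E[H_i\pi_i^+;E_i]\le1/d+\omega$. Combining this with Step 1 and (10),
$$\mathbb P(\hat J=J)\le\omega+C/d.\tag{11}$$

**Step 4: an accurate prediction identifies $J$.** Let $\Psi'$ be any function of $(X_0,\xi_\eta)$, and let $\hat J$ maximize $\langle x_j,\Psi'\rangle$. Write $X_1=\alpha_1x_J+\sigma_1G$, with $G$ standard Gaussian and independent of $J$. If $|\Psi'-X_1|\le\alpha_1\sqrt d/8$, then for $j\ne J$,
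$$\langle x_J-x_j,\Psi'\rangle\ge\tfrac38\alpha_1|x_J-x_j|^2+\sigma_1\langle x_J-x_j,G\rangle .$$
Since $\tau_1>1$, the right side is positive for all $j\ne J$ except with probability $Ke^{-9d/128}\le2e^{-d/128}$. By (11),
$$\mathbb P\big(|\Psi'-X_1|\le\alpha_1\sqrt d/8\big)\le\omega+C/d.\tag{12}$$
Taking $\eta=0$ and $\Psi'=\Psi$ proves (7).

If $\Psi$ is $\Lambda$-Lipschitz, take $\eta^{-2}=1+\Lambda^2wN$. Let $\Psi'$ be $\Psi$ with $\xi_0$ replaced by $\xi_\eta$. Then $\mathbb E|\Psi'-\Psi|^2\le\Lambda^2\eta^2wN\le1$, so $|\Psi'-\Psi|\le\alpha_1\sqrt d/40$ except with probability $C/d$. Since $\frac1{10}+\frac1{40}=\frac18$, inequality (12) proves the second claim. ∎

## B Limitations

The upper and lower exponents of $d$ do not match, and the upper bounds are far above the values of $N$ used in practice. The law of the rotated flow is exact, but the maps with finite $N$ only approximate it. These maps are defined through conditional expectations. We do not bound the size of a network that represents them, analyse their training, or report experiments. The exponential separation in Proposition 4.1 is proved for a general Lipschitz drift, not for the drift of a diffusion model. Theorem 4.3 concerns one-step prediction of a realization whose transition kernels are exact.
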